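# The Minimum Treewidth over All Smooth Estimands of a Causal Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how small the treewidth of a causal effect estimand can be. An identifiable query has many estimands, and evaluating one with probability tables takes time exponential in its treewidth. We minimize over all expressions that are built from observational marginals by summation and smooth pointwise operations, name no particular value of a variable, and are correct on all positive models of a sufficiently large domain size. The minimum is $iw-1$, where the *identification width* $iw$ is read from the causal diagram and the query. Sums, products and ratios always attain it. On a diagram with $n$ nodes, an optimal estimand can be found in time $n^{O(iw)}$, while deciding whether $iw\le w$ is NP-complete in general. For a fixed identifiable query and growing domain size $k$, the smallest circuit that computes the effect from marginals and treats the values of each variable symmetrically has $\Theta(k^{iw})$ gates.

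## 1 Introduction

A causal effect query is usually answered by first deriving an *estimand*, a formula in the observational distribution, and then evaluating that formula on data. The ID algorithm returns an estimand whenever one exists (Tian and Pearl, 2003; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). It pays no attention to the cost of evaluating it.

Dechter, Raichev, Ihler and Tian (2024) bound this cost by the treewidth and the hypertree width of the estimand, and they propose using such bounds to choose among the estimands of a query. The choice can matter greatly. Their chain benchmark is evaluated through an estimand of treewidth 98, yet the same query has one of treewidth 2. This raises the question of how small the treewidth can be made, and of how to recognize that no better formula exists. A competing formula might use many copies of a variable, cancellations or logarithms, and need not come from any identification algorithm.

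We answer this question for all smooth estimands that name no particular value and are correct on positive models with large domains. An optimal estimand can always be built as follows. Run variable elimination on the truncated factorization, with one shortcut: a message may be obtained directly, by applying ID to a single small marginal. The best width of such a computation is a graph parameter, which we call the identification width. Our main theorem says that no estimand in the class does better. We also give an algorithm that finds an optimal estimand in polynomial time for each fixed width, show that the general problem is NP-complete, and extend the lower bound to symmetric circuits.

Earlier work improves or analyzes particular formulas. Tikka and Karvanen (2017, 2018) simplify the output of ID and prune variables before running it. Lodato et al. (2026) describe the structure of that output, and Freni et al. (2026) study the verification of a proposed formula. Minimum adjustment sets (van der Zander et al., 2019) are optimal within one family of formulas. Closest to our construction is the method of Lee and Bareinboim (2020), which assembles an effect from factors identified in different marginals. To our knowledge, none of this work bounds the width of all estimands from below. Results of that kind are known for database queries (Dalmau et al., 2002; Chen et al., 2026), where there is no division and the input relations are unconstrained.

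The main new step is the lower bound. We expand an arbitrary estimand around the uniform model, which turns it into a linear combination of large networks. A signed count of copies of the truncated network then singles out one term, and from that term we read off an elimination scheme that is no wider than the estimand.

## 2 Background

We first fix notation.

**Definition 1 (causal model).** A *causal diagram* is a directed acyclic graph $\mathcal G$ on nodes $\mathbf N=\mathbf V\cup\mathbf U$, where $\mathbf V$ is observed, $\mathbf U$ is latent and $n=|\mathbf N|$. The *family* $fa(N)$ consists of $N$ and its parents $pa(N)$. A *model* gives each node a finite domain and a strictly positive conditional probability table (CPT) $\theta_N$ over $fa(N)$. Its observational distribution is $P(\mathbf V)=\sum_{\mathbf U}\prod_N\theta_N$.

Every such model is induced by a structural causal model with a private noise term at each node. A bidirected edge stands for a latent root with two children, although our proofs allow arbitrary latent nodes.

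**Causal effect and the truncation formula.** Fix disjoint sets $\mathbf X,\mathbf Y\subseteq\mathbf V$ with $\mathbf Y\neq\emptyset$. Let $\mathbf D$ be the set of nodes, observed or latent, that have a directed path to $\mathbf Y$ avoiding $\mathbf X$. Paths may have length zero. Then

$$P(\mathbf Y\mid do(\mathbf X))=\sum_{\mathbf D\setminus\mathbf Y}\ \prod_{N\in\mathbf D}\theta_N. \tag{1}$$

A treatment with no child in $\mathbf D$ does not occur in (1), and we drop it from $\mathbf X$. The task is to compute the whole table (1) from $P(\mathbf V)$.

### 2.1 Estimands and their width

An *index* of type $V$ is a copy of the variable $V$, such as $V$, $V'$ or $V''$.

**Definition 2 (expression).** Expressions are generated by four rules.

1. A marginal $P(\mathbf S)$ is an expression, where $\mathbf S$ is a set of indices of distinct observed types.
2. An indicator $[V'=V'']$ of two indices of the same observed type is an expression.
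3. If $E_1,\dots,E_r$ are expressions and $g$ is a $C^\infty$ function on an open subset of $\mathbb R^r$, then $g(E_1,\dots,E_r)$ is an expression. Taking $r=0$ gives the constants.
4. If $E$ is an expression and $V'$ is an index of observed type, then $\sum_{V'}E$ is an expression.

The *scope* of an expression is its set of free indices. Its *width* is the largest size of the scope of any subexpression.

**Definition 3 (estimand).** An *estimand at size $k$* is an expression whose scope contains $\mathbf X\cup\mathbf Y$, and which is defined and equal to (1), for all values of its free indices, in every model whose domains all have size $k$. A *universal estimand* satisfies this in every model.

The definition covers the outputs of ID as well as inverse weighting and doubly robust formulas. An estimand at size $k$ may depend on $k$ and may have any length. Repeated subexpressions are stored and evaluated once.

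Dechter et al. (2024) split an estimand into layers of flat sum-products and process each layer by cluster-tree elimination. Suppose each layer has a tree decomposition of treewidth at most $w-1$ in which some cluster contains the output scope. Then the messages spell out an expression of width at most $w$. Conversely, the parse tree of an expression, with scopes as clusters, is a tree decomposition. We therefore call the width minus one the *treewidth* of an estimand.

We do not minimize hypertree width. A summand whose scope $\mathbf S$ has distinct types can always be covered by one table, by multiplying it by $P(\mathbf S)/P(\mathbf S)$.

### 2.2 Graph concepts

The *primal graph* $G^*$ of (1) has vertex set $\mathbf D\cup\mathbf X$. Two vertices are adjacent if both lie in $fa(N)$ for some $N\in\mathbf D$. For a vertex set $C$, we write $\partial C$ for its neighbors outside $C$.

A *tree decomposition* of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *torso* of $G^*$ on a vertex set $\mathbf W$ joins two vertices of $\mathbf W$ whenever $G^*$ has a path between them with no interior vertex in $\mathbf W$.

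## 3 Causal Effect Estimand Selection

A *region* is a nonempty connected set $C\subseteq\mathbf D\setminus\mathbf Y$ of $G^*$ with $\partial C\subseteq\mathbf V$. Eliminating $C$ from (1) combines the CPTs of the nodes

$$R_C=\{N\in\mathbf D: fa(N)\cap C\ne\emptyset\}$$

into the *message*

$$\lambda_C(\partial C)=\sum_C\prod_{N\in R_C}\theta_N .$$

Note that $C\subseteq R_C$, and that the families of $R_C$ cover exactly $C\cup\partial C$. Two examples show the two ways of obtaining a message.

**Example 1.** The chain benchmark has edges $V_0\to V_1\to\dots\to V_m$ and $V_0\leftrightarrow V_2\leftrightarrow\dots\leftrightarrow V_m$, with $m$ even. The query is $P(V_m\mid do(V_0))$. The latent nodes and $V_2,\dots,V_{m-1}$ form a region with boundary $\{V_1,V_m\}$. Its message can be obtained from a marginal on three variables, whatever the length of the chain:

$$P(V_m\mid do(V_0))=\sum_{V_1}P(V_1\mid V_0)\sum_{V_0'}P(V_m\mid V_0',V_1)P(V_0').$$

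This is the front-door formula, and the inner sum is the message.

**Example 2.** Take a path $L_1\to\dots\to L_m=Y$, and add edges $Z_i\to X$, $Z_i\to L_i$ and $X\to L_i$ for every $i$. A single marginal that identifies $P(Y\mid do(X))$ must contain every $Z_i$, since an omitted $Z_i$ confounds $X$ with its child $L_i$. Variable elimination on (1), however, has width at most 4.

The next definition says when the shortcut of Example 1 is available. It is the hedge of Shpitser and Pearl (2006), adapted to a region, with everything outside a set $\mathbf S$ treated as latent.

**Definition 4 (hedge).** Let $C$ be a region and let $\partial C\subseteq\mathbf S\subseteq\mathbf V\setminus C$. Two nodes of $\mathcal G$ are *$\mathbf S$-linked* if their families share a node outside $\mathbf S$. An *$\mathbf S$-hedge* for $C$ is a node set $H\supsetneq R_C$ such that

1. $H$ is connected by $\mathbf S$-links, and
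2. every node of $H$ has a directed path to $R_C$ inside $H$.

If there is no such hedge, we say that $\mathbf S$ *identifies* $C$. Let $id(C)$ be the least size of a set that identifies $C$, or $\infty$ if there is none.

The set $R_C$ is itself connected by $\mathbf S$-links, because $C$ is connected and misses $\mathbf S$. We will use two further observations.

- **(O1)** A node whose family lies in $\mathbf S$ has no links, so it belongs to no hedge.
- **(O2)** Every hedge contains a node outside $\mathbf D$ whose family meets $C$. Indeed, some $N\in H\setminus R_C$ is linked to $R_C$. The shared node lies in $C$, because $\partial C\subseteq\mathbf S$. Since $N\notin R_C$, it follows that $N\notin\mathbf D$.

**Definition 5 (identification width).** A *scheme of width $w$* is a set $\mathbf W$ with $\mathbf X\cup\mathbf Y\subseteq\mathbf W\subseteq(\mathbf D\cup\mathbf X)\cap\mathbf V$ such that

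1. every component $C$ of $G^*-\mathbf W$ has $id(C)\le w$, and
2. the torso on $\mathbf W$ has a tree decomposition with bags of size at most $w$, one of which contains $\mathbf X\cup\mathbf Y$.

The *identification width* $iw$ is the least width of a scheme, or $\infty$ if there is no scheme.

Decompositions with designated easy pieces also appear in parameterized complexity (Eiben et al., 2021). Here a piece is easy if a small marginal identifies it. We can now state the main result.

**Theorem 1 (optimal width).** *For every diagram and query there is a number $k_0$ such that, for every integer $w$, the following are equivalent.*

- *(a) For some $k\ge k_0$, the query has an estimand at size $k$ of width at most $w$.*
- *(b) $iw\le w$.*
- *(c) The query has a universal estimand of width at most $w$ built from marginals by summations, products and ratios only.*

Clearly (c) implies (a). This section proves that (b) implies (c), and Section 4 proves that (a) implies (b). We start with the procedure of Tian and Pearl (2003), applied to a single marginal.

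**Lemma 1.** *Whether $\mathbf S$ identifies $C$ can be tested in polynomial time. If it does, $\lambda_C$ can be computed from $P(\mathbf S)$ by $O(|\mathbf S|^2)$ summations, products and ratios of tables whose scopes lie in $\mathbf S$.*

*Proof.* Call a node set $A$ *closed* if all its families lie in $A\cup\mathbf S$. For such a set, $Q[A]=\sum_{A\setminus\mathbf S}\prod_{N\in A}\theta_N$ is a function of $\mathbf S$. Start with $A=\mathbf N$, for which $Q[A]=P(\mathbf S)$, and alternate two steps. Both keep $A$ closed.

*Step 1.* Replace $A$ by the set $A'$ of nodes having a directed path to $R_C$ inside $A$. No node of $A\setminus A'$ is a parent of $A'$. Summing these nodes out in reverse topological order gives $Q[A']=\sum_{(A\setminus A')\cap\mathbf S}Q[A]$.

*Step 2.* Replace $A$ by its $\mathbf S$-linked component $K$ that contains $R_C$. Fix a topological order and list $A\cap\mathbf S$ as $V_1,\dots,V_r$. Let $A_j$ consist of the nodes of $A$ up to $V_j$, with $A_0=\emptyset$. Then

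$$q_j:=\sum_{V_{j+1},\dots,V_r}Q[A]=Q[A_j]=Q[A_j\cap K]\;Q[A_j\setminus K],$$

since the last two factors share no summed variable. Passing from $j-1$ to $j$ changes only the factor containing $V_j$, because the nodes added to the other factor sum out. Telescoping gives $Q[K]=\prod_{V_j\in K}q_j/q_{j-1}$.

Every hedge stays inside $A$ under both steps. When neither step changes $A$, either $A=R_C$ or $A$ is a hedge. This gives the test.

If $A=R_C$, then $Q[A]=\lambda_C$. Its expression may still have a set $\mathbf S'$ of free indices outside $\partial C$. We remove them by multiplying by $P(\mathbf S')$ and summing over $\mathbf S'$. Finally, a step that removes no node of $\mathbf S$ leaves $Q[A]$ unchanged. So at most $|\mathbf S|$ steps need any work, and each takes $O(|\mathbf S|)$ table operations. ∎

The other way to obtain $\lambda_C$ is to eliminate an observed variable $Z\in C$ last:

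$$\lambda_C=\sum_Z\ \prod_{C'}\lambda_{C'}\prod_{\substack{N\in R_C\\ fa(N)\subseteq\partial C\cup\{Z\}}}\frac{P(fa(N))}{P(pa(N))}. \tag{2}$$

Here $C'$ ranges over the components of $C\setminus\{Z\}$. The identity holds because the family of each node of $R_C$ either meets exactly one $C'$ or lies in the observed set $\partial C\cup\{Z\}$.

Algorithm 1 combines the two rules by dynamic programming, in the manner of Arnborg et al. (1987).

> **Algorithm 1: Width-Bounded Identification (WB-ID)**
>
> **Input:** a diagram, a query and an integer $w\ge1$.
> **Output:** an estimand of width at most $w$, or FAIL.
>
> 1. Process the regions $C$ with $|\partial C|\le w$ in order of increasing size, applying steps 2 and 3 to each.
> 2. If a set of size at most $w$ identifies $C$, solve $C$ by Lemma 1.
> 3. Otherwise, if $|\partial C|<w$ and there is an observed $Z\in C$ such that all components of $C\setminus\{Z\}$ are solved, solve $C$ by (2).
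> 4. If $|\mathbf X\cup\mathbf Y|>w$, or some component of $G^*-(\mathbf X\cup\mathbf Y)$ is unsolved, return FAIL.
> 5. Return the product of the messages of these components and of the ratios $P(fa(N))/P(pa(N))$ for the nodes $N\in\mathbf D$ with $fa(N)\subseteq\mathbf X\cup\mathbf Y$.

**Theorem 2 (soundness and completeness).** *Any expression returned by WB-ID satisfies Theorem 1(c). If $iw\le w$, then WB-ID returns an expression.*

*Proof.* Correctness follows from (1), (2) and Lemma 1. The scopes used in steps 2, 3 and 5 lie in $\mathbf S$, $\partial C\cup\{Z\}$ and $\mathbf X\cup\mathbf Y$ respectively, so they have size at most $w$.

Now take a scheme $\mathbf W$ of width $w$, and root its decomposition at a bag containing $\mathbf X\cup\mathbf Y$. Order $\mathbf W$ by the depth of the highest bag containing each vertex, with $\mathbf X\cup\mathbf Y$ first. We show by induction on $|C|$ that $C$ is solved whenever it is a component of $G^*-\mathbf W'$ for a prefix $\mathbf W'\supseteq\mathbf X\cup\mathbf Y$.

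If $C$ misses $\mathbf W$, then it is a component of $G^*-\mathbf W$, and step 2 solves it.

Otherwise, let $Z$ be the first vertex of $C\cap\mathbf W$, and let $\beta$ be the highest bag containing $Z$. The set $C\cap\mathbf W$ is connected in the torso, so the bags meeting it form a subtree with top $\beta$. Each vertex of $\partial C$ has a torso neighbor in $C\cap\mathbf W$, and so occurs in this subtree. It also precedes $Z$, so its highest bag is no deeper than $\beta$. Hence it lies in $\beta$, which proves $|\partial C|<w$. The components of $C\setminus\{Z\}$ are components for the prefix ending at $Z$, and are solved by induction. Thus $C$ is solved. ∎

**Theorem 3 (complexity).** *WB-ID runs in time $n^{O(w)}$. Given $t$ samples over domains of size at most $k$, the plug-in value of its output takes $O(nwt+nw^2k^w)$ arithmetic operations, provided the empirical marginals it uses are positive. When $w$ is part of the input, deciding $iw\le w$ is NP-complete, even for one treatment, one outcome and latent roots with two children.*

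*Proof.* A region $C$ is a component of $G^*-\partial C$, so there are $n^{O(w)}$ regions to process. Each has $n^{O(w)}$ candidate sets $\mathbf S$. The output applies Lemma 1 to disjoint regions and applies (2) at most once for each $Z$. It therefore needs $O(n)$ marginals and $O(nw^2)$ table operations.

A scheme, together with its decomposition and identifying sets, can be checked by Lemma 1. So the decision problem is in NP.

For hardness we reduce from vertex cover, as Akbari et al. (2022) do for the design of interventions. Given a graph with edge set $J$, create observed nodes $X,Y,K,B$, a node $M_i$ for each vertex $i$, and nodes $A_{e,i},A_{e,j}$ for each edge $e=\{i,j\}$. The directed edges are

$$K\to B\to X\to Y,\qquad A_{e,i}\to B,\qquad A_{e,i}\to M_i\to X .$$

The bidirected edges are $X\leftrightarrow K\leftrightarrow Y$, all edges $K\leftrightarrow A_{e,i}$, and one path $X\leftrightarrow A_{e,i}\leftrightarrow A_{e,j}\leftrightarrow Y$ for each $e$.

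For $P(Y\mid do(X))$ the only possible $\mathbf W$ is $\{X,Y\}$. The latent parents of $Y$ form the only region $C$, so $iw=id(C)$. When we list a hedge below, it also includes $R_C$ and the latent nodes joining its members.

An identifying set $\mathbf S$ must contain $K$ and $B$, since otherwise $\{X,Y,K,B\}$ is a hedge. It must contain every $A_{e,i}$, since otherwise $\{X,Y,K,B,A_{e,i}\}$ is a hedge. It must also contain $M_i$ or $M_j$ for each $e=\{i,j\}$, since otherwise $\{X,Y,A_{e,i},A_{e,j},M_i,M_j\}$ is a hedge.

Conversely, let $\mathbf S\supseteq\{X,Y\}$ meet these requirements, and suppose $H$ is a hedge. By (O1), $H$ omits $B$ and every $M_i\in\mathbf S$. It then omits $K$ and the corresponding nodes $A_{e,i}$, which have no child in $H$. The only links that do not pass through latent nodes join $X$ to some $M_i$, and every bidirected path from $Y$ to $X$ has lost a node. Hence $X\notin H$. But $X$ is the only parent of $R_C$ outside $R_C$, so $H=R_C$, a contradiction.

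Therefore $iw$ equals $4+2|J|$ plus the size of a minimum vertex cover. ∎

## 4 Optimality of the Identification Width

We now prove that (a) implies (b) in Theorem 1. Give every node the domain $[k]=\{1,\dots,k\}$, and write

$$\theta_N=(1+f_N)/k .$$

Here $f_N$ is *centered*: it sums to zero over the value of $N$ for each configuration of the parents. Every sufficiently small centered $f=(f_N)$ defines a model. In Sections 4.1 to 4.3 we compare the estimand with (1) at the cell where every variable of $\mathbf X\cup\mathbf Y$ has value 1.

### 4.1 Fragments

**Definition 6 (fragment).** A *fragment* $F$ consists of finitely many indices, with types in $\mathbf N$, and finitely many *factors*. A factor of type $N$ has one argument index of each type in $fa(N)$. Its argument of type $N$ is its *head*. Distinct factors may have the same type and arguments. There is one *free* index of each type in $\mathbf X\cup\mathbf Y$. Every other index is *bound* and occurs in some factor.

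For a collection of tables $f$, let $F[f]$ be the average, over all values of the bound indices, of the product of the entries $f_N(\cdots)$ named by the factors. The free indices take the value 1.

An *embedding* of one fragment in another maps indices and factors injectively, preserves types and arguments, and fixes the free indices. Each set of factors of a fragment $\Phi$ spans a subfragment. Let $\operatorname{sub}(F,\Phi)$ count the subfragments isomorphic to $F$.

A fragment is *reduced* if every bound head also occurs in a second factor. If $F$ is not reduced, then $F[f]=0$ for centered $f$. Multiplying out therefore gives

$$\Phi[1+f]=\sum_{F\text{ reduced}}\operatorname{sub}(F,\Phi)\,F[f], \tag{3}$$

where the sum runs over isomorphism classes. The polynomial $F[f]$ is homogeneous, of degree equal to the number of factors of $F$.

The next lemma adapts the linear independence of homomorphism counts (Lovász, 2012) to centered tables.

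**Lemma 2.** *Fix $M$. For all sufficiently large $k$, the polynomials $F[f]$, for nonisomorphic reduced fragments with at most $M$ factors, are linearly independent on centered $f$.*

*Proof.* Let $m=nM+1$. For unrestricted tables $h$ over the domain $[m]$, define $\hom(F,h)$ like $F[h]$, with a sum in place of the average.

These polynomials are linearly independent. To see this, take a nontrivial relation, and choose a fragment $F$ in it with the most bound indices. Give these indices distinct values in $\{2,\dots,m\}$, and consider the resulting monomial. Any fragment in the relation that produces this monomial must map its bound indices bijectively onto those values. It is then isomorphic to $F$, so the monomial cannot cancel.

For $k>m$, extend $h$ to centered tables $f$ as follows. If some parent value exceeds $m$, the entry is zero. For parent values $p$ in $[m]$, put

$$f_N(v,p)=\begin{cases}h_N(v,p),&v\le m,\\[2pt] -\dfrac1{k-m}\sum_{u\le m}h_N(u,p),&v>m.\end{cases}$$

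Let $F$ be reduced, with $b$ bound indices. In a nonzero term of $k^bF[f]$, an index with value above $m$ occurs only as a head. It is thus the head of at least two factors. It has $k-m$ possible values and carries a weight $O((k-m)^{-2})$. Hence $k^bF[f]\to\hom(F,h)$ coefficientwise as $k\to\infty$. Linear independence of finitely many polynomials of bounded degree is an open condition, so it holds for all large $k$. ∎

### 4.2 Flattening a smooth estimand

A *pattern of width $w$* is a flat sum-product $\sum\prod_aP(\mathbf S_a)$ whose free indices lie in $\mathbf X\cup\mathbf Y$, together with a tree decomposition of its indices. The bags have size at most $w$. Each $\mathbf S_a$ lies in a bag, and so does $\mathbf X\cup\mathbf Y$.

**Lemma 3.** *Suppose the query has an estimand $E$ at size $k$ of width at most $w$. For every $M$, the effect equals a finite linear combination of patterns of width $w$, up to an error $O(\|f\|^{M+1})$.*

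*Proof.* Average $E$ over any free indices outside $\mathbf X\cup\mathbf Y$. This preserves its correctness and does not increase its width.

Next, work upward through the subexpressions $g(E_1,\dots,E_r)$. At $f=0$, the values of the $E_i$ depend only on which free indices are equal, by symmetry. For each possible set of equalities, take the Taylor polynomial of $g$ of degree $M$ at the corresponding point. Multiply it by the indicator that exactly these equalities hold, and add the results. No scope grows, and the total error is $O(\|f\|^{M+1})$.

Multiplying out gives a linear combination of expressions of width at most $w$ that use only marginals, indicators, products and summations. In each of them, rename the bound indices apart. Its parse tree, with scopes as bags and an added root bag $\mathbf X\cup\mathbf Y$, is a tree decomposition. Move all summations to the front.

Finally, remove each indicator by merging its two indices. They share a bag, so the decomposition remains valid and no bag grows. Distinct free indices have distinct types and are never merged. A summed index that no longer occurs contributes the constant $k$. ∎

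Each pattern defines a fragment $\Phi$. Replace every marginal $P(\mathbf S_a)$ by a *block*, consisting of one factor for each node of $\mathcal G$. The block uses the indices of $\mathbf S_a$, which we call *public*, and a fresh *private* index for every other type. The value of the pattern is then $\Phi[1+f]$ times a power of $k$. The property we need is the following.

> **(P)** A private index occurs only in its own block, and that block has exactly one factor of each type.

### 4.3 Extracting a scheme

Let $T$ be the fragment of (1). It has one index for each vertex of $G^*$ and one factor for each node of $\mathbf D$. The effect equals $k^{-|\mathbf Y|}T[1+f]$. The fragment $T$ is reduced, because each node of $\mathbf D\setminus\mathbf Y$ has a child in $\mathbf D$.

It is not enough to find a pattern whose fragment contains $T$, since the fragment of $P(\mathbf X,\mathbf Y)$ always does. We need a count that ignores the copies of $T$ to which a hedge is attached.

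Let $\mathcal E$ be the finite set of reduced fragments obtained by adding between 1 and $n$ factors to $T$, taken up to isomorphisms that fix $T$. For an embedding $e:T\to\Phi$ and $F\in\mathcal E$, let $c_F(e)$ count the embeddings $F\to\Phi$ that extend $e$. Define

$$\Lambda(\Phi)=\sum_{e:T\to\Phi}\ \prod_{F\in\mathcal E}\bigl(1-c_F(e)\bigr),\qquad M=n(1+|\mathcal E|).$$

Let $k_0$ be the threshold that Lemma 2 gives for this $M$. It depends only on the diagram and the query.

**Lemma 4.** *We have $\Lambda(T)=1$. Moreover, $\Lambda(\Phi)$ is a linear combination of the numbers $\operatorname{sub}(F',\Phi)$ for reduced $F'$ with at most $M$ factors, with coefficients that do not depend on $\Phi$.*

*Proof.* The only embedding of $T$ in itself is the identity, and no larger fragment embeds in $T$. This proves the first claim.

For the second, expand the product. Up to sign, each term counts tuples consisting of an embedding $e$ and one extension of $e$ for each member of a subset of $\mathcal E$. Group these tuples by the union of their images. A union of reduced subfragments is reduced, and this union has at most $M$ factors. The number of tuples with a given union depends only on its isomorphism class. ∎

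*Proof that (a) implies (b).* By Lemma 3, there are fragments $\Phi_i$ of patterns of width $w$, and real numbers $\alpha_i$, with

$$T[1+f]=\sum_i\alpha_i\,\Phi_i[1+f]+O(\|f\|^{M+1}).$$

By (3) and Lemma 2, $\operatorname{sub}(F,T)=\sum_i\alpha_i\operatorname{sub}(F,\Phi_i)$ for every reduced $F$ with at most $M$ factors. Lemma 4 then gives $1=\sum_i\alpha_i\Lambda(\Phi_i)$. Hence, for one of these fragments $\Phi$, there is an embedding $e:T\to\Phi$ such that

$$c_F(e)\ne1\quad\text{for every }F\in\mathcal E. \tag{4}$$

Let $\mathbf W$ be the set of vertices of $G^*$ that $e$ maps to public indices. It contains $\mathbf X\cup\mathbf Y$ and consists of observed variables. We verify that it is a scheme of width $w$.

*Each component lies in one block.* Let $C$ be a component of $G^*-\mathbf W$. Its vertices map to private indices. By (P) and the connectivity of $C$, all factors of $R_C$ map into a single block. Let $\mathbf S$ be the set of types of that block's public indices, so that $|\mathbf S|\le w$. For $v\in C\cup\partial C$, the block's index of type $v$ is $e(v)$. It follows that $\partial C\subseteq\mathbf S\subseteq\mathbf V\setminus C$.

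*This block identifies the component.* Suppose $H$ is an $\mathbf S$-hedge for $C$. Let $F$ be the subfragment of $\Phi$ formed by $e(T)$ and the block's factors whose types lie in $H$. By (O2), $F$ is strictly larger than $e(T)$. It is reduced, because each node of $H\setminus R_C$ has a child in $H$. Identifying $T$ with $e(T)$, we may regard $F$ as a member of $\mathcal E$.

Consider any embedding of $F$ in $\Phi$ that extends $e$. It fixes the block's factors with types in $R_C$. Suppose it fixes the block's factor of type $N\in H$, and let $N'\in H$ be $\mathbf S$-linked to $N$. The two factors share a private index, which is therefore fixed. By (P), only one factor of type $N'$ contains that index, so this factor is fixed too. Since $H$ is connected by links, the embedding is the inclusion. Thus $c_F(e)=1$, contrary to (4). We conclude that $id(C)\le w$.

*The torso has small bags.* Restrict the pattern's tree decomposition to $e(\mathbf W)$, and identify this set with $\mathbf W$. The two ends of a torso edge lie either in one factor of $T$, or in $\partial C$ for one component $C$. In both cases their images are public indices of one block, so they share a bag. Some bag contains $\mathbf X\cup\mathbf Y$, and all bags have size at most $w$.

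Hence $iw\le w$, which completes the proof of Theorem 1. ∎

### 4.4 Symmetric circuits

The same parameter governs computations that are not given as formulas. A *circuit at size $k$* takes as inputs constants and cells $P(\mathbf S=\mathbf s)$ of arbitrary marginals. Each other gate computes a sum or a product of any number of arguments, or a smooth function of one argument, such as a reciprocal. There is a separate output gate for each pair $(\mathbf x,\mathbf y)$. The circuit must be defined and correct in every model with domains $[k]$.

Let $\Gamma=\prod_{V\in\mathbf V}\operatorname{Sym}(k)$ be the group of relabelings of values. A circuit is *symmetric* if the action of every $\pi\in\Gamma$ on its inputs and outputs extends to an automorphism.

**Theorem 4 (circuit complexity).** *Fix an identifiable query and let $w=iw$. For all sufficiently large $k$, every symmetric circuit for the query has at least $\binom kw$ gates, counting inputs. Some symmetric circuit has $O(k^w)$ gates.*

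The proof uses the support method for symmetric circuits (Dawar and Wilsenach, 2020; Dawar et al., 2025). It relies on the following consequence of Dixon and Mortimer (1996, Theorem 5.2B). For fixed $w$ and large $k$, a subgroup of $\operatorname{Sym}(k)$ of index less than $\binom kw$ preserves some set $\Delta$ with $|\Delta|<w$ and contains $\operatorname{Alt}([k]\setminus\Delta)$.

*Proof.* ID supplies an estimand, so $w$ is finite by Theorem 1. Evaluating the output of WB-ID cell by cell gives the upper bound. Suppose that a symmetric circuit has fewer than $\binom kw$ gates.

*Supports.* For a gate $g$, let $K_g$ be the group of relabelings having an extension that fixes $g$. Its index in $\Gamma$ is less than $\binom kw$. Apply the quoted theorem to the intersection of $K_g$ with each factor of $\Gamma$, obtaining sets $\Delta_V$. This intersection is normal in $K_g$, and $[k]\setminus\Delta_V$ is its only orbit of size above $k/2$. So $K_g$ preserves every $\Delta_V$, and its index is at least

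$$\prod_V\binom k{|\Delta_V|}\ge\binom k{\sum_V|\Delta_V|}.$$

For large $k$ this forces $\sum_V|\Delta_V|<w$. List these typed values as a tuple $\bar a_g$, the *support* of $g$. The group $\Gamma_g=\prod_V\operatorname{Alt}([k]\setminus\Delta_V)$ lies in $K_g$. The support of an input or output gate contains the values in its label, since $\Gamma_g$ fixes that label.

*From gates to expressions.* We show by induction that each gate has value $E_g(\bar a_g)$, for an expression $E_g$ of width less than $w$ that is defined at all values of its indices. This is clear for inputs.

For any other gate $g$, the multiset of functions computed by its arguments $h$ is invariant under $\Gamma_g$. So for each $j\ge1$, their $j$th power sum equals

$$\sum_h\ \operatorname*{avg}_{\pi\in\Gamma_g}E_h(\pi\bar a_h)^j .$$

In this average, the entries of $\bar a_h$ that lie in $\bar a_g$ stay fixed. The others range uniformly over values that, within each type, are distinct and lie outside $\bar a_g$.

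Express distinctness by indicators. Write each condition $u\notin\bar a_g$ as $1-\sum_a[u=a]$, where $a$ ranges over the entries of $\bar a_g$ with the type of $u$. Expand, and replace each summation against $[u=a]$ by substituting $a$ for $u$. Every resulting summand has at most $|\bar a_h|$ free indices. Thus each power sum is an expression of width less than $w$ in $\bar a_g$.

A sum gate is the first power sum, and a product gate is a polynomial in the power sums by Newton's identities. A unary gate is a smooth function of the first power sum. On tuples with repeated entries, we use indicators to give that function a fixed argument in its domain. This completes the induction.

Finally, take an output gate $g$. By symmetry, $E_g$ gives the effect at every relabeling of $\bar a_g$. Average it over the indices outside $\mathbf X\cup\mathbf Y$, keeping the values within each type distinct. The result is an estimand at size $k$ of width less than $w$, contrary to Theorem 1. ∎

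## 5 Benchmarks

We apply Definition 5 by hand to the three semi-Markovian benchmarks of Dechter et al. (2024), using their node names.

| Benchmark | Treewidth of their estimand | Minimum treewidth, $iw-1$ |
|---|---|---|
| Chain | 98 | exactly 2 |
| Diamond | 16 | at most 6 |
| Cone cloud | 14 | at most 9 |

**Chain.** Example 1 has width 3, and no scheme has width 2. If $\mathbf W=\{V_0,V_m\}$, the whole diagram is a hedge for the only candidate set $\mathbf S=\mathbf W$. If $\mathbf W$ is larger, its torso has a path from $V_0$ to $V_m$ through a third vertex. These two ends must also share a bag, which closes a cycle and forces a bag of size 3.

**Diamond.** The query is $P(V_{16}\mid do(V_0,V_4))$. Take the single bag $\mathbf W=\{V_0,V_4,V_5,V_9,V_{13},V_{16}\}$, and let $\mathbf S=\mathbf W\cup\{V_1\}$. By (O2), a hedge would contain $V_0$. By (O1), it would contain none of the four children of $V_0$. So there is no hedge.

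**Cone cloud.** The query is $P(V_0\mid do(V_4,V_{10},V_{14}))$. Take

$$\mathbf S=\mathbf W=\{V_0,V_4,V_6,V_7,V_8,V_9,V_{10},V_{11},V_{13},V_{14}\}.$$

By (O2), a hedge would contain a treatment. But (O1) excludes $V_4$. It also excludes $V_6$ and $V_9$, the only children of $V_{10}$ and $V_{14}$.

## 6 Conclusion

The identification width gives the least treewidth of any estimand in the class of Definition 3, once the domains are large. It also gives the exact size exponent of symmetric circuits for the query. Subtraction, other smooth operations and dependence on the domain size bring no reduction in width. Applying ID to small marginals and then eliminating variables is optimal, and WB-ID finds the best such computation.

The lower bounds have limits. Our threshold $k_0$ is large, and formulas tailored to small domains may do better. Nonsmooth operations, and formulas that are undefined at the uniform model, are not covered. Neither are methods that break the symmetry among values, such as fixing an auxiliary variable at one value or using fast matrix multiplication. Sparse evaluation on a small data set can also take less than $k^{iw}$ time, as Dechter et al. (2024) show. It remains open whether the identification width can be computed in time $g(iw)\,n^{O(1)}$ for some function $g$.

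## References

- S. Akbari, J. Etesami and N. Kiyavash (2022). Minimum cost intervention design for causal effect identification. *ICML*.
- S. Arnborg, D. Corneil and A. Proskurowski (1987). Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic and Discrete Methods* 8.
- H. Chen, F. Mogavero and S. M. Thompson (2026). Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845.
- V. Dalmau, P. Kolaitis and M. Vardi (2002). Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*.
- A. Dawar, B. Pago and T. Seppelt (2025). Symmetric algebraic circuits and homomorphism polynomials. arXiv preprint.
- A. Dawar and G. Wilsenach (2020). Symmetric arithmetic circuits. *ICALP*.
- R. Dechter, A. Raichev, A. Ihler and J. Tian (2024). Graph-based complexity for causal effect by empirical plug-in. arXiv:2411.10008.
- J. Dixon and B. Mortimer (1996). *Permutation Groups*. Springer.
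- E. Eiben, R. Ganian, T. Hamm and O. Kwon (2021). Measuring what matters: a hybrid approach to dynamic programming with treewidth. *JCSS* 121.
- F. Freni, L. Henckel and S. Weichwald (2026). Verifying formulas for interventional distributions. arXiv:2607.13883.
- Y. Huang and M. Valtorta (2006). Pearl's calculus of intervention is complete. *UAI*.
- S. Lee and E. Bareinboim (2020). Causal effect identifiability under partial-observability. *ICML*.
- I. Lodato, S. Hiranandani and A. V. Iyer (2026). On the trajectories of the ID algorithm. arXiv:2611.25877.
- L. Lovász (2012). *Large Networks and Graph Limits*. AMS.
- I. Shpitser and J. Pearl (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.
- J. Tian and J. Pearl (2003). On the identification of causal effects. Technical Report R-290-L, UCLA.
- S. Tikka and J. Karvanen (2017). Simplifying probabilistic expressions in causal inference. *JMLR* 18.
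- S. Tikka and J. Karvanen (2018). Enhancing identification of causal effects by pruning. *JMLR* 18.
- B. van der Zander, M. Liśkiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
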